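# How Far Trade-off Functions Overestimate the Reconstruction Risk of Full-Batch DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in private learning can be calibrated to a bound on attack risk, such as Unbiased Reconstruction Robustness (U-ReRo). The sharpest general bounds for DP-SGD use only its trade-off function. Experiments suggest that this loses little.

We determine the worst-case loss for full-batch DP-SGD, modelled with arbitrary adaptive clipped gradients and with all noisy gradients released. We compare it with the best bound implied by its add/remove guarantee of $\mu$-Gaussian differential privacy ($\mu$-GDP). The worst case ranges over all priors, error functions and auxiliary knowledge on at most $m$ records.

For fixed $\mu$, the worst-case overestimate of U-ReRo is a factor $\Theta(\sqrt{\log m})$, with constants depending on $\mu$. The worst-case overestimate of the required noise is a factor
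$$\Theta\Big(\sqrt{\log\big(2+\tfrac{\log m}{1+\mu^2}\big)}\Big)$$
for all $\mu>0$, with absolute constants. Both lower bounds hold for every dimension and number of steps, on specially designed tasks with a uniform prior and no auxiliary knowledge. The upper bound on the noise comes from an exact simulation: when the rest of the dataset is fixed, every $\mu$-GDP mechanism with finitely many outputs is a post-processing of $O(\log\log m)$ adaptive Gaussian steps, each $O(\mu)$-GDP.

## 1. Introduction

A privacy budget is easier to choose once it is translated into the risk of a concrete attack. U-ReRo [11] measures how much more often a record is reconstructed when it was used than when it was not. Sauer [15] extends the metric to target-specific auxiliary knowledge and bounds it through a mechanism's total variation and trade-off function. For full-batch DP-SGD [1] with eight candidate images, that thesis reports that its bounds match a white-box attack. It leaves tighter bounds in other settings to future work.

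One can improve such bounds by extracting more from the trade-off function. This ends at the largest risk of any mechanism with that function. To go further, one must use the fact that DP-SGD adds Gaussian noise to clipped vectors. We ask how much that fact is worth.

Our first result measures the answer in risk. The trade-off function lets a mechanism expose easy and hard targets to the maximal extent simultaneously. We show that DP-SGD cannot do this, even with adaptive gradients.

Our second result measures the answer in noise. The possible saving is unbounded, but it grows only like $\sqrt{\log\log m}$ for fixed $\mu$.

For full-batch training with worst-case gradients, our contributions are:

- For fixed $\mu$, the best bound from the add/remove trade-off function can exceed the true U-ReRo by a factor of order $\sqrt{\log m}$, and by no more (Theorem 1).
- For a fixed remaining dataset, a short adaptive Gaussian composition simulates any finite-output GDP mechanism exactly, on all $m$ records at once (Theorem 2).
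- We determine the largest possible saving in noise up to absolute constants, for all $m$ and $\mu$ (Theorem 3). This also shows that the budget of the simulation has optimal order.

The constants are large, and the error functions of the hard tasks are not metrics. We make no numerical claim about particular neural networks or about the experiments in [15].

## 2. Related Work

### 2.1. Bounds on Reconstruction

Balle et al. [3] introduce reconstruction robustness against an adversary who knows all records but one. Hayes et al. [12] bound it for DP-SGD through the trade-off function and nearly match the bound experimentally. Kulynych et al. [13] extend this form of bound to other attacks and conjecture that it is tight in general. Che et al. [6] prove tightness under add/remove neighbours, for a dense set of baselines, with a mechanism that releases a random subset. Baseline-corrected versions of the metric are developed in [11, 15, 10]. Cairney-Leeming et al. [5] locate the budget, as a function of dimension, at which reconstruction becomes feasible in private linear regression.

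Tightness over all mechanisms does not settle tightness for DP-SGD. We know of no earlier result that shows an unbounded gap between the two or determines its order.

### 2.2. Simulation of Private Mechanisms

By Blackwell's theorem [4, 7], a single $\mu$-GDP pair of distributions is a post-processing of two Gaussians. The post-processing depends on the pair, whereas reconstruction needs one that serves all records.

Our simulation selects among public random candidates, an idea used to compress local randomizers [9, 16]. Its doubly exponential schedule resembles Valiant's parallel maximum algorithm [17]. Our hard mechanisms resemble Hadamard response [2]. Studying a Gaussian event through its conditional-probability martingale follows Eldan [8].

## 3. Background

Logarithms are natural, $x^+=\max(x,0)$, and $\Phi,\varphi$ are the standard normal distribution function and density. Positive constants $c,C$ are absolute, while $c_\mu,C_\mu$ depend only on $\mu$. Their values may change between occurrences.

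| Notation | Meaning |
|---|---|
| $\mathcal Z$ | Data domain, with at most $m$ records ($m\ge2$) |
| $D_-$ | Fixed dataset known to the adversary |
| $P_z$, $Q$ | Output law on $D_-\cup\{z\}$ and on $D_-$ |
| $G_\mu(p)$ | $\Phi(\Phi^{-1}(p)+\mu)$ |
| $\Lambda$ | $\log\big(2+\log m/(1+\mu^2)\big)$ |

### 3.1. Unbiased Reconstruction Robustness

A *task* consists of a finite domain $\mathcal Z$, a prior $\pi$, an error function $\ell$, a threshold $\eta$ and auxiliary knowledge $a(z)$.

**Definition 1 (Aux-Aware U-ReRo [15])** *For independent $Z_0,Z_1\sim\pi$, the U-ReRo of an attack $A$ is*
$$U=\Pr_{\theta\sim P_{Z_1}}[\ell(Z_1,A(\theta,a(Z_1)))\le\eta]-\Pr_{\theta\sim P_{Z_0}}[\ell(Z_1,A(\theta,a(Z_1)))\le\eta].$$

A constant $a$ gives classic U-ReRo. We may replace $\theta$ by the table $j$ of the attack's answers to all values of $a$. This makes the output set finite. Let $\chi_z(j)$ indicate that $j$ succeeds on $z$, and put $g_z=\chi_z-\sum_{z'}\pi(z')\chi_{z'}$. Then
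$$U=\sum_z\pi(z)\,\mathbb E_{P_z}g_z,\qquad \sum_z\pi(z)g_z(j)=0\ \text{ for every } j. \tag{3.1}$$

### 3.2. Gaussian DP and DP-SGD

**Definition 2 (Gaussian DP [7])** *A family $(P_z)$ is $\mu$-GDP if there is a law $Q$ with $P_z(E)\le G_\mu(Q(E))$ for all records $z$ and events $E$.*

Taking complements gives $P_z(E)\ge G_{-\mu}(Q(E))$. The function $G_\mu$ is concave, and post-processing preserves the definition. Such a family is also $2\mu$-GDP under replacement, the relation used in [15].

**Definition 3 (Full-batch scheme)** *A scheme with $T$ steps and budget $\nu$ releases a random seed $\omega$, independent of $z$, followed by*
$$Y_t=u_t(z,\omega,Y_1,\dots,Y_{t-1})+\mathcal N(0,I_d),\qquad \|u_t\|_2\le\nu/\sqrt T,\qquad t=1,\dots,T.$$
*The measurable functions $u_t$ and the dimension $d$ are arbitrary.*

Full-batch DP-SGD with noise multiplier $\sigma$ has this form, with $\nu=\sqrt T/\sigma$, after subtracting the known gradients and rescaling. Conversely, a scheme is DP-SGD with linear losses chosen at each step from the public history. Every scheme is $\nu$-GDP, because squared GDP parameters add under adaptive composition [7].

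For a task, let $U_{\rm GDP}(\mu)$ be the supremum of $U$ over all attacks and $\mu$-GDP families. Let $U_{\rm SGD}(\mu)$ be the supremum over all attacks and schemes with budget $\mu$. Any valid bound that uses only the Gaussian trade-off guarantee of DP-SGD, under either neighbouring relation, is at least $U_{\rm GDP}(\mu)$.

**Definition 4 (Risk factor and noise factor)** *With the inequalities required for all tasks on at most $m$ records, let*
$$R(m,\mu)=\inf\{R: U_{\rm GDP}(\mu)\le R\,U_{\rm SGD}(\mu)\},$$
$$K(m,\mu)=\inf\{K: U_{\rm GDP}(\mu)\le U_{\rm SGD}(K\mu)\}.$$

Multiplying the budget by $K$ divides $\sigma$ by $K$. Both factors are at least one. Indeed, $U_{\rm SGD}\le U_{\rm GDP}$, and identifying one of two equally likely records has $U_{\rm GDP}(\mu)=\Phi(\mu)-1/2$.

### 3.3. Gaussian Estimates

**Lemma 1 (Tails)** *Let $\kappa=e^{-k}$.*

*(a) If $k\ge1$, then $e^{-3\mu-\mu^2/2}\le G_\mu(\kappa)/(\kappa e^{\mu\sqrt{2k}})\le e^\mu$.*

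*(b) If $k\ge53$ and $\Phi(x)\le\kappa$, then $(\log\Phi)'(x)\ge\sqrt k$.*

*(c) If $k\ge1+\mu^2$, the family is $\mu$-GDP and $Q(E)\ge\kappa$, then $|\log(P_z(E)/Q(E))|\le3\mu\sqrt k$.*

**Proof.** The Mills ratio bounds give $-x\le(\log\Phi)'(x)\le1+(-x)^+$. For $y\ge0$ we have $\varphi(y+1)\le\Phi(-y)\le e^{-y^2/2}$. Hence $-\Phi^{-1}(\kappa)\in[\sqrt{2k}-3,\sqrt{2k}]$. This gives (b), and integration gives (a). For (c), within distance $\mu$ of $\Phi^{-1}(Q(E))$ the derivative is at most $1+\sqrt{2k}+\mu\le3\sqrt k$. ∎

In a *noisy maximum*, $N\ge2$ candidates receive independent standard normal scores and the highest wins. Let $w_N(h)$ be the winning probability of a candidate whose score alone is shifted by $h$. Let $\zeta_N$ be the expected maximum of $N$ standard normals. We use the classical fact that $\zeta_N-\sqrt{2\log N}\to0$.

**Lemma 2 (Noisy maximum)** *Let $h\ge0$ and $\lambda_N(h)=(Nw_N(h)-1)/(N-1)$.*

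*(a) $Nw_N(h)\ge e^{h\zeta_N-h^2/2}$ and $Nw_N(-h)\le e^{-h\zeta_N}$.*

*(b) The winner is distributed as the shifted candidate with probability $\lambda_N(h)$, and as a uniform candidate otherwise. Also $1-\lambda_N(h)\le Ne^{-h^2/4}$.*

*(c) Suppose the candidates are i.i.d. from $Q$, and the shifted one lies in $E$ whenever any does. With $\kappa=Q(E)$, the winner lies in $E$ with probability*
$$\kappa+\lambda_N(h)F_N(\kappa),\qquad F_N(\kappa)=(1-\kappa)-(1-\kappa)^N.$$

**Proof.** With $X$ the maximum of $N$ standard normals,
$$w_N(h)=\int\varphi(y-h)\Phi(y)^{N-1}dy=N^{-1}\,\mathbb E\,e^{hX-h^2/2}.$$
Jensen's inequality gives the first bound. As a convolution of log-concave functions, $w_N$ is log-concave. Since $(\log w_N)'(0)=\zeta_N$, the second bound follows. Part (b) follows from symmetry and $1-w_N(h)\le(N-1)\Phi(-h/\sqrt2)$. Part (c) follows from (b). ∎

## 4. Hard Reconstruction Tasks

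### 4.1. Construction

Fix a power of two $N$ and finitely many *levels* $i$. Each level has a positive integer multiplicity $c_i$ and a density $\kappa_i=e^{-k_i}$ that is a power of two in $[1/N,1/2]$. Put $\bar c=\sum_i c_i$. Choose a subset $S_i$ of the field $\mathbb F_N$ with $\kappa_iN$ elements.

The domain contains $c_i$ copies of every triple $z=(i,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F_N$ and $\alpha\ne0$. This record has the *name* $\beta$ and the set $B_z=\alpha S_i+\beta$. The prior is uniform, there is no auxiliary knowledge, and $\eta=1/2$. The error takes the values $0$ and $1$.

- In the **hit task**, a guess has error $0$ on $z$ when its name lies in $B_z$. We take $0\in S_i$.
- In the **avoid task**, it has error $0$ when its name lies outside $B_z$. We take $0\notin S_i$.

In both cases $\ell(z,z)=0$. Affine maps act 2-transitively, so for uniform $z$ on level $i$ and distinct $j,j'$,
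$$\Pr[j\in B_z]=\kappa_i,\qquad \Pr[j,j'\in B_z]=\kappa_i\frac{\kappa_iN-1}{N-1}\le\kappa_i^2. \tag{4.1}$$
The covariance matrix of the indicators $\mathbf 1[j\in B_z]$ therefore has largest eigenvalue $\kappa_i(1-\kappa_i)N/(N-1)\le\kappa_i$.

Let $J$ be the name of the attack's guess. Let $p_i$ be the average of $P_z(J\in B_z)$ over level $i$. By (4.1), all names have the same baseline, so
$$U_{\rm hit}=\frac1{\bar c}\sum_ic_i(p_i-\kappa_i),\qquad U_{\rm avoid}=\frac1{\bar c}\sum_ic_i(\kappa_i-p_i). \tag{4.2}$$

**Example 1 (GDP mechanisms that serve every level)** On a record $z$ of level $i$, draw $Y\sim\mathcal N(\mu,1)$. Output a uniform element of $B_z$ if $Y>-\Phi^{-1}(\kappa_i)$, and a uniform element of its complement otherwise. With $Y\sim\mathcal N(0,1)$, the output would be uniform on $\mathbb F_N$ for every $z$. The family is therefore $\mu$-GDP, and $p_i=G_\mu(\kappa_i)$ on all levels. Using the mean $-\mu$ gives $p_i=G_{-\mu}(\kappa_i)$.

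### 4.2. The Martingale of an Attack

Fix a scheme with budget $\nu$ and an attack. Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$. Its filtration $\mathcal F_t$ includes the seed and the attack's coins at time zero. Realize the transcript with zero shifts as $Y_r=\sqrt T(W_{r/T}-W_{(r-1)/T})$.

Put $b_t(z)=\sqrt T\,u_r(z,\omega,Y_{<r})$ on the $r$-th time interval, so that $\|b_t(z)\|\le\nu$. The transcript under record $z$ has likelihood ratio
$$L_z=\exp\Big(\nu M_1-\tfrac12\int_0^1\|b_t(z)\|^2dt\Big),\qquad M_t=\frac1\nu\int_0^t\langle b_s(z),dW_s\rangle.$$
Given the past, an increment of $M$ over an interval of length $s$ is sub-Gaussian with variance proxy $s$.

Let $q_t(j)=\Pr[J=j\mid\mathcal F_t]$. Martingale representation [14] gives $dq_t(j)=\langle v_t(j),dW_t\rangle$, and $\sum_jv_t(j)=0$. We write $q_t(B)$ and $v_t(B)$ for sums over $j\in B$.

When studying level $i$, we draw $z$ uniformly from that level, independently of $\mathcal F_1$, and put $H=\{J\in B_z\}$. Then
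$$p_i=\mathbb E[L_z\mathbf 1_H],\qquad \Pr[H\mid\mathcal F_1]=\kappa_i. \tag{4.3}$$

## 5. Overestimation of the Risk

To reach its GDP bound, level $i$ needs $\log q_t(J)$ to rise almost linearly from $-k_i$ to $0$. One path can be close to only a few of these lines. The next lemma makes this precise.

**Lemma 3 (A scheme serves few levels)** *Fix $\mu>0$ and let $n$ be large enough in terms of $\mu$. Take $N=2^{4n^2}$ and $\kappa_i=2^{-i^2}$ for $n<i\le2n$. Every attack on a scheme with budget $\mu$ satisfies*
$$\sum_i\frac{p_i}{G_\mu(\kappa_i)}\le C_\mu.$$

**Proof.** Fix a level, and write $\kappa=e^{-k}$ for its density. We have $k\ge n^2/2$ and $k+5n\le3n^2$. Put $\xi_t=\log(q_t(B_z)/\kappa)\le k$. Conditioning on $H$ multiplies the law of $(z,\mathcal F_t)$ by $e^{\xi_t}$.

*Step 1: a good event.* Call an outcome good if, for every $t\in\{1/n,2/n,\dots,1\}$:

1. $\xi_t\ge-n$;
2. $q_t(B_z)\le q_t(J)+\kappa e^n$;
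3. $M_t\le\sqrt{2t(\xi_t^++n)}$;
4. $M_1-M_t\le\sqrt{2(1-t)(k-\xi_t+n)}$.

We bound each failure probability given $H$.

- For condition 1 it is $\mathbb E[e^{\xi_t};\xi_t<-n]\le e^{-n}$.
- For condition 2, (4.1) gives $\mathbb E[q_t(B_z)-q_t(J)\mid H]\le\kappa$. Markov's inequality gives $e^{-n}$.
- For condition 3, split according to $r=\lfloor\xi_t^+\rfloor$. The sub-Gaussian tail bound gives $\sum_{0\le r\le k}e^{r+1}e^{-r-n}\le(k+1)e^{1-n}$.
- Condition 4 fails with probability at most $\kappa e^{\xi_t-n}$ given $(z,\mathcal F_t)$. Averaging and dividing by $\Pr[H]=\kappa$ gives $e^{-n}$.

Thus $\Pr[H\cap\text{bad}]\le e^{-k-n/2}$ for large $n$. Hölder's inequality with exponent $\sqrt{2k+n}/\mu$ yields
$$\mathbb E[e^{\mu M_1};H\cap\text{bad}]\le e^{\mu\sqrt{2k+n}-k-n/2}\le\kappa e^{\mu\sqrt{2k}}\,e^{\mu-n/2}. \tag{5.1}$$

*Step 2: the likelihood ratio on the good event.* Define the $\mathcal F_1$-measurable quantities
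$$D_i(t)=(k_i+\log q_t(J))^+,\qquad x_i(t)=\frac{D_i(t)+3n}{k_i+5n},\qquad \Gamma_i=\frac n2\max_t\big(\sqrt{x_i(t)}-\sqrt t\big)^2,$$
where the maximum is over the grid. On $H\cap\text{good}$, conditions 1 and 2 give $\xi_t\ge D_i(t)-n$ and $\xi_t^+\le D_i(t)+2n$. Adding conditions 3 and 4, with $x=x_i(t)$, we get
$$M_1\le\sqrt{2(k+5n)}\Big(\sqrt{tx}+\sqrt{(1-t)(1-x)}\Big)\le\sqrt{2(k+5n)}\Big(1-\tfrac12(\sqrt x-\sqrt t)^2\Big).$$
Since $n\le\sqrt{2(k+5n)}\le\sqrt{2k}+5$, it follows that $M_1\le\sqrt{2k}+5-\Gamma_i$. Combining $L_z\le e^{\mu M_1}$ with (4.3), (5.1) and Lemma 1(a) gives
$$\frac{p_i}{G_\mu(\kappa_i)}\le C_\mu\big(\mathbb E\,e^{-\mu\Gamma_i}+e^{-n/2}\big). \tag{5.2}$$

*Step 3: counting levels on one path.* We claim that for every integer $s\ge4$, at most $54s$ levels have $\Gamma_i\le s$. This is clear if $8s>n$. Otherwise take $t=8s/n$. If $\Gamma_i\le s$, then $|\sqrt{x_i(t)}-\sqrt t|\le\sqrt t/2$, so $x_i(t)\in[2s/n,18s/n]$. Hence
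$$sn\le D_i(t)+3n\le54sn.$$
In particular $D_i(t)>0$, and so $k_i+\log q_t(J)\in(0,54sn]$. Consecutive $k_i$ differ by at least $n$, which proves the claim.

On every path, therefore,
$$\sum_ie^{-\mu\Gamma_i}\le216+\sum_{s\ge5}54s\,e^{-\mu(s-1)}\le C_\mu.$$
Summing (5.2) over the $n$ levels completes the proof. ∎

**Theorem 1 (Order of the risk factor)** *For every $\mu>0$ and $m\ge2$,*
$$c_\mu\sqrt{\log m}\le R(m,\mu)\le C_\mu\sqrt{\log m}.$$
*The lower bound holds with a uniform prior and no auxiliary knowledge. The upper bound needs only one-step schemes.*

**Proof.** *Lower bound.* Use the hit task with the levels of Lemma 3 and $c_i=\lceil1/G_\mu(\kappa_i)\rceil\le N$. It has at most $nN^3\le2^{16n^2}$ records. For large $n$, Lemma 1(a) gives $\kappa_i\le G_\mu(\kappa_i)/2$. By (4.2), Example 1 and Lemma 3,
$$U_{\rm GDP}(\mu)\ge\frac n{2\bar c},\qquad U_{\rm SGD}(\mu)\le\frac{2C_\mu}{\bar c}.$$
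Take $n=\lfloor\sqrt{\log_2m}/4\rfloor$. The remaining small values of $m$ are covered by $R\ge1$.

*Upper bound.* Fix a task and a $\mu$-GDP family on answer tables. Put $\kappa_z(t)=Q(g_z>t)$ and $\Psi(\kappa)=G_\mu(\kappa)-\kappa$. By (3.1),
$$U=\sum_z\pi(z)(\mathbb E_{P_z}g_z-\mathbb E_Qg_z)\le\sum_z\pi(z)\int\Psi(\kappa_z(t))\,dt. \tag{5.3}$$

Fix $\kappa_*\in(0,1/4]$. For $1\le i\le I=\lceil\sqrt{\log_2(1/\kappa_*)}\rceil$, consider the following one-step scheme. The seed holds $N_i=2^{i^2}$ independent samples from $Q$. Record $z$ shifts by $\mu$ the score of a sample maximizing $g_z$, and the attack uses the winner. By Lemma 2(c),
$$U_{\rm SGD}(\mu)\ge\sum_z\pi(z)\int\Psi_i(\kappa_z(t))\,dt,\qquad \Psi_i=\lambda_{N_i}(\mu)F_{N_i}\ge0. \tag{5.4}$$

We claim that $\Psi\le C_\mu\sum_{i\le I}\Psi_i$ on $[\kappa_*,1]$. Let $\kappa_\mu\le1/e$ be a small constant depending on $\mu$. If $\kappa\ge\kappa_\mu$, the claim follows from $\Psi(\kappa)\le1-\kappa$ and $\Psi_1(\kappa)=\lambda_2(\mu)\kappa(1-\kappa)$.

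If $\kappa=e^{-k}<\kappa_\mu$, take the largest $i$ with $N_i\le1/\kappa$. Then $F_{N_i}(\kappa)\ge(N_i-1)\kappa/4$ and $\zeta_{N_i}\ge\sqrt{2k}-C$. For small enough $\kappa_\mu$, Lemmas 2(a) and 1(a) give
$$\Psi_i(\kappa)\ge\frac\kappa4\big(c_\mu e^{\mu\sqrt{2k}}-1\big)\ge c_\mu G_\mu(\kappa).$$
This proves the claim.

Write $\operatorname{osc}g_z=\max g_z-\min g_z$. The integrand in (5.3) vanishes outside an interval of this length. So (5.3) and (5.4) give
$$U_{\rm GDP}(\mu)\le C_\mu\sqrt{\log(1/\kappa_*)}\;U_{\rm SGD}(\mu)+G_\mu(\kappa_*)\sum_z\pi(z)\operatorname{osc}g_z. \tag{5.5}$$

To bound the last term, choose tables $j,j'$ maximizing $\Delta=\sum_z\pi(z)|g_z(j)-g_z(j')|$. Then $\pi(z)\operatorname{osc}g_z\le\Delta$ for each $z$. Release $\mu\operatorname{sign}(g_z(j)-g_z(j'))+\mathcal N(0,1)$, and answer $j$ if this is positive and $j'$ otherwise. By (3.1), this shows $U_{\rm SGD}(\mu)\ge(\Phi(\mu)-1/2)\Delta$.

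Finally take $\kappa_*=m^{-2}$. Lemma 1(a) gives $mG_\mu(m^{-2})\le C_\mu$, so the last term of (5.5) is at most $C_\mu U_{\rm SGD}(\mu)$. ∎

A large ratio requires a small risk. If $U_{\rm GDP}(\mu)>0$, take $\kappa_*=G_{-\mu}(U_{\rm GDP}(\mu)/4)$ in (5.5) and use $\operatorname{osc}g_z\le2$. The ratio is then at most $C_\mu\sqrt{\log(4/U_{\rm GDP}(\mu))}$, whatever $m$ is.

## 6. Overestimation of the Noise

### 6.1. Levels Compete for Training Time

We now space the levels doubly exponentially. A level mainly gains from the time that $q_t(J)$ spends in its own range, and its gain scales with the square root of that time.

**Lemma 4 (Time is shared among levels)** *Let $k_i=2^ik_0$ for $1\le i\le n$, with $k_0\ge53$. In the setting of Section 4.2, with $z$ uniform on level $i$, define*
$$s_i=\frac1{\kappa_i\sqrt{k_i}}\,\mathbb E\int_0^1\|v_t(B_z)\|\,dt.$$
*Then $\sum_is_i\le11\sqrt n$, and $p_i\ge\kappa_i\exp(-\nu s_i\sqrt{k_i}-\nu^2/2)$.*

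**Proof.** By the Itô isometry,
$$\mathbb E[\nu M_1\mathbf 1_H]=\mathbb E\int_0^1\langle b_t(z),v_t(B_z)\rangle dt\ge-\nu s_i\kappa_i\sqrt{k_i}.$$
Jensen's inequality applied to $p_i=\kappa_i\mathbb E[L_z\mid H]$ gives the second claim.

For the first claim, recall two facts about a bounded continuous martingale $X$ on $[0,1]$ with local times $\mathcal L^x$ [14, Ch. VI]. The occupation formula states that $\int\psi(X_t)d\langle X\rangle_t=\int\psi(x)\mathcal L^xdx$ for measurable $\psi\ge0$. Tanaka's formula gives $\mathbb E\mathcal L^x=2\mathbb E[(X_1-x)^+-(X_0-x)^+]$. For $X=q(j)$ and $x\in[0,1]$, this is at most $2\Pr[J=j]$. Summing over $j$,
$$\mathbb E\int_0^1\sum_j\psi(q_t(j))\|v_t(j)\|^2dt\le2\int_0^1\psi(x)\,dx. \tag{6.1}$$

Since $\sum_jv_t(j)=0$, we have $v_t(B_z)=\sum_j(\mathbf 1[j\in B_z]-\kappa_i)v_t(j)$. Apply the covariance bound of Section 4.1 to the terms with $q_t(j)\le\kappa_i$, and the triangle inequality to the others:
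$$\mathbb E_z\|v_t(B_z)\|\le\Big(\kappa_i\sum_{q_t(j)\le\kappa_i}\|v_t(j)\|^2\Big)^{1/2}+2\kappa_i\sum_{q_t(j)>\kappa_i}\|v_t(j)\|.$$
By Cauchy–Schwarz and (6.1), the expected time integral of the first term is at most $\sqrt2\,\kappa_i$.

For the second term, define the bands $I_1=(\kappa_1,1]$ and $I_r=(\kappa_r,\kappa_{r-1}]$ for $r\ge2$. Let
$$\tau_r=\mathbb E\int_0^1\sum_jq_t(j)\mathbf 1[q_t(j)\in I_r]\,dt,\qquad\text{so that}\quad\sum_r\tau_r\le1.$$
Cauchy–Schwarz and (6.1) with $\psi(x)=\mathbf 1[x\in I_r]/x$ give
$$\mathbb E\int_0^1\sum_j\|v_t(j)\|\mathbf 1[q_t(j)\in I_r]\,dt\le\sqrt{2k_r\tau_r}.$$
Therefore
$$s_i\le\sqrt{2/k_i}+2\sqrt2\sum_{r\le i}2^{-(i-r)/2}\sqrt{\tau_r}.$$
Summing over $i$ and using $\sum_r\sqrt{\tau_r}\le\sqrt n$, we obtain $\sum_is_i\le\frac12+2\sqrt2(2+\sqrt2)\sqrt n\le11\sqrt n$. ∎

### 6.2. Exact Simulation by a Tournament

For the converse, we spend one step on each doubly exponential scale. Fix an absolute constant $A_0\ge53$ such that $\zeta_N\ge\sqrt{\log N}$ for all $N\ge e^{A_0}$. In this subsection, put
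$$N_0=\big\lceil e^{\max(A_0,(160\mu)^2)}\big\rceil,\qquad N_r=N_0^{2^r},\qquad k_r=\log N_r,\qquad \varepsilon_r=16\mu\sqrt{k_r}\le k_r/10.$$

The *tournament of depth $n\ge1$* starts with $N_n$ independent samples from $Q$ and plays rounds $n,n-1,\dots,0$. Round $r\ge1$ splits its $N_r$ entrants by position into $N_{r-1}$ groups of size $N_{r-1}$. The winner of a noisy maximum in each group advances. Round $0$ is a single noisy maximum among $N_0$ entrants. In each round, a *player* may shift the scores, knowing the entrants but not the fresh noise.

**Lemma 5 (Steering the tournament)** *Let $P,Q$ have full support on a finite set. Suppose that for every nonempty $E$ and every $0\le r\le n$,*
$$\Big|\log\frac{P(E)}{Q(E)}\Big|\le\varepsilon_r\quad\text{whenever } Q(E)\ge N_r^{-4}\text{ or } r=n. \tag{6.2}$$
*Then a randomized player, using a shift of norm at most $C\mu$ per round, can give the winner exactly the law $P$.*

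**Proof.** For each total order of the outputs, we construct a strategy such that
$$\Pr[\text{winner}\in E]\ge P(E)\quad\text{for every upper set } E. \tag{6.3}$$
This suffices. Given any function $g$, choose an order in which $g$ is nondecreasing. Then (6.3) gives $\mathbb E\,g(\text{winner})\ge\mathbb E_Pg$. No hyperplane therefore separates $P$ from the convex hull of these finitely many laws. So $P$ is a mixture of them, which the player obtains by drawing the order at random.

*Step 1: the strategy.* In round $r\ge1$, shift the highest entrant up and the lowest entrant down by $h=64\mu$, breaking ties by position. The group size $N=N_{r-1}$ has $\zeta_N\ge0.7\sqrt{k_r}$, and $\sqrt{k_r}\ge160\mu$. Lemma 2(a) gives
$$Nw_N(h)\ge e^{2\varepsilon_r},\qquad Nw_N(-h)\le e^{-2\varepsilon_r}. \tag{6.4}$$

In round $0$, shift the highest entrant up by some $h_0\le C\mu$ with $\lambda_{N_0}(h_0)\ge1-e^{-2\varepsilon_0}$. If $(160\mu)^2\ge A_0$, then $h_0=3\sqrt{k_0}$ works by Lemma 2(b). Otherwise $N_0$ is an absolute constant. The function $-\log(1-\lambda_{N_0}(x))/x$ is continuous and positive on $(0,\infty)$, has a positive limit at $0$, and tends to infinity. It is thus at least some $c>0$, and $h_0=2\varepsilon_0/c$ works.

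*Step 2: comparison with a fair tournament.* Fix the noise. A shift can change the winner of a group only to the highest entrant or away from the lowest. So neither shift lowers a group's winner. By induction, the entrants dominate, position by position, those of the unshifted tournament, which are i.i.d. from $Q$.

Fix an upper set $E$ with $\kappa=Q(E)\in(0,1)$. Let $X_r$ count the entrants of round $r$ that lie in $E$. Then $X_r$ stochastically dominates $\mathrm{Bin}(N_r,\kappa)$. The same comparison, started at round $r-1$, gives
$$\Pr[\text{winner}\in E]\ge\mathbb E X_{r-1}/N_{r-1}. \tag{6.5}$$

*Step 3: sets of moderate mass.* Suppose $\min(\kappa,1-\kappa)\ge N_0^{-4}$, and write $\varepsilon=\varepsilon_0$. By Step 2 and Lemma 2(b, c),
$$\Pr[\text{winner}\in E]-\kappa\ge(1-e^{-2\varepsilon})F_{N_0}(\kappa).$$
By (6.2),
$$P(E)-\kappa\le\min\{(e^\varepsilon-1)\kappa,\ (1-e^{-\varepsilon})(1-\kappa)\}.$$
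The first right-hand side is concave in $\kappa$ and vanishes at $0$ and $1$. It suffices to compare it with the second at the breakpoint $\kappa'=1/(1+e^\varepsilon)$. Since $N_0-1\ge(1+e^\varepsilon)^2$, we have $(1-\kappa')^{N_0-1}\le e^{-1/\kappa'}\le\kappa'$. Hence
$$(1-e^{-2\varepsilon})F_{N_0}(\kappa')\ge(1-e^{-2\varepsilon})(1-\kappa')^2=(1-e^{-\varepsilon})(1-\kappa'),$$
which proves (6.3) in this case.

*Step 4: rare sets and their complements.* Otherwise, put $\bar\kappa=\min(\kappa,1-\kappa)$ and take the largest $r\in\{1,\dots,n\}$ with $\bar\kappa\le N_r^{-2}$. Then (6.2) applies with $\varepsilon=\varepsilon_r$ to the rarer of $E$ and its complement. Write $N=N_{r-1}$, so that $N_r=N^2$. Since $N_r\ge1+e^\varepsilon$,
$$(1-\bar\kappa)^{N_r-1}\ge1-1/N_r\ge1/(1+e^{-\varepsilon}). \tag{6.6}$$

Suppose first that $\bar\kappa=\kappa$. Drop the downward shift, which can only lower the winners. Given entrants with $X_r=x$, Lemma 2(b) shows that the mean of $X_{r-1}$ is at least
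$$\psi(x)=x/N+\lambda_N(h)(1-x/N)^+\mathbf 1[x\ge1].$$
This function is nondecreasing, is at least $x/N$, and has $\psi(1)=w_N(h)$. By stochastic domination and (6.4)–(6.6),
$$\Pr[\text{winner}\in E]\ge\kappa\big[1+(Nw_N(h)-1)(1-\kappa)^{N_r-1}\big]\ge\kappa e^\varepsilon\ge P(E).$$

Now suppose $\bar\kappa=1-\kappa$. If $x$ entrants lie outside $E$, the expected number of them that advance is at most $x/N$. When $x=1$, that entrant is the lowest, and the bound improves to $w_N(-h)$. The resulting bound is nondecreasing in $x$, and the count is dominated by $\mathrm{Bin}(N_r,\bar\kappa)$. Thus
$$\Pr[\text{winner}\notin E]\le\bar\kappa\big[1-(1-Nw_N(-h))(1-\bar\kappa)^{N_r-1}\big]\le\bar\kappa e^{-\varepsilon}\le1-P(E).$$
This proves (6.3) in all cases. ∎

A GDP family may have outputs with arbitrarily large privacy loss, which (6.2) excludes. One further step handles all of them.

**Theorem 2 (Exact simulation of GDP mechanisms)** *Let $\mu>0$, and let $(P_z)$ be a $\mu$-GDP family on at most $m$ records with finitely many outputs. There is a scheme with at most $C\Lambda$ steps and budget at most $C\mu\sqrt\Lambda$, and a single function of its transcript, whose value has law exactly $P_z$ under every record $z$.*

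**Proof.** Discard the outputs of $Q$-probability zero. All $P_z$ then have full support. Let $n\ge1$ be least such that $k_*:=4k_n\ge2\log(4m)$. Since $k_0\ge1+\mu^2$, we have $n\le C\Lambda$. Define
$$\rho(\theta)=\frac1{9\mu^2}\max_z\Big(\log\frac{P_z(\theta)}{Q(\theta)}\Big)^2,\qquad \Omega=\{\rho\le k_*\}.$$
For $k\ge1+\mu^2$, Lemma 1(c) shows that each of the sets $\{\pm\log(P_z/Q)>3\mu\sqrt k\}$ has $Q$-mass below $e^{-k}$. Hence $Q(\rho>k)\le2me^{-k}$. It follows that $Q(\Omega)\ge1/2$. Integrating the tail also gives
$$\sum_{\theta\notin\Omega}Q(\theta)e^{\rho(\theta)/2}\le4me^{-k_*/2}\le1.$$

*Outputs outside $\Omega$.* The seed proposes each $\theta\notin\Omega$ with probability $Q(\theta)e^{\rho(\theta)/2}$, and otherwise proposes nothing. For a proposal $\theta$, write $\rho=\rho(\theta)$ and put
$$y_0=\Phi^{-1}(e^{-\rho/2}),\qquad y_z=\Phi^{-1}\Big(e^{-\rho/2}\frac{P_z(\theta)}{Q(\theta)}\Big).$$
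The logarithms of the two arguments differ by at most $3\mu\sqrt\rho\le\rho/4$. Both arguments are therefore at most $e^{-\rho/4}$, and Lemma 1(b) gives $|y_z-y_0|\le6\mu$.

The first step releases $y_z-y_0+\mathcal N(0,1)$. The proposal is accepted if this value exceeds $-y_0$, which has probability $\Phi(y_z)$. Thus each $\theta\notin\Omega$ is proposed and accepted with probability exactly $P_z(\theta)$.

*Outputs in $\Omega$.* Let $P'=P_z(\cdot\mid\Omega)$ and $Q'=Q(\cdot\mid\Omega)$. For nonempty $E\subseteq\Omega$,
$$\log\frac{P'(E)}{Q'(E)}=\log\frac{P_z(E)}{Q(E)}-\log\frac{P_z(\Omega)}{Q(\Omega)}.$$
By the definition of $\Omega$, its absolute value is at most $6\mu\sqrt{k_*}\le\varepsilon_n$. If $Q'(E)\ge e^{-4k_r}$, then $Q(E)\ge e^{-8k_r}$, and Lemma 1(c) bounds it by $3\mu\sqrt{8k_r}+3\mu\sqrt{k_r}\le\varepsilon_r$. So (6.2) holds for $P',Q'$.

Run an independent tournament with samples from $Q'$, releasing the scores of one round per step. The seed contains the samples and a uniform variable from which each record draws its order. By Lemma 5, record $z$ can give the winner the law $P'$.

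Return the accepted proposal if there is one, and the winner otherwise. This rule does not depend on $z$, and its value has law $P_z$. There are $n+2$ steps with shifts of norm at most $C\mu$, so the budget is at most $C\mu\sqrt{n+2}$. ∎

### 6.3. The Noise Factor

**Theorem 3 (Order of the noise factor)** *There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $\mu>0$,*
$$c\sqrt{\log\Big(2+\frac{\log m}{1+\mu^2}\Big)}\le K(m,\mu)\le C\sqrt{\log\Big(2+\frac{\log m}{1+\mu^2}\Big)}.$$
*The lower bound holds with a uniform prior and no auxiliary knowledge.*

**Proof.** For the upper bound, apply Theorem 2 to the law of an attack's answer table. By (3.1), the simulation has the same U-ReRo.

For the lower bound, let $k_0$ be the least multiple of $\log2$ that is at least $\max(53,\mu^2)$. Use the avoid task with levels $1\le i\le n$ and
$$k_i=2^ik_0,\qquad N=e^{k_n},\qquad \varepsilon_i=\mu\sqrt{k_i},\qquad c_i=\Big\lceil\frac{e^{\varepsilon_i}}{\kappa_i\sqrt{k_i}}\Big\rceil.$$
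Since $\varepsilon_i\le k_i$, we have $c_i\le N^2$, so there are at most $nN^4\le N^5$ records. The number inside the ceiling is at least one. Hence
$$\mu\le c_i\kappa_ie^{-\varepsilon_i}\varepsilon_i\le2\mu. \tag{6.7}$$
By Lemma 1(b), the mechanism of Example 1 with mean $-\mu$ has $G_{-\mu}(\kappa_i)\le\kappa_ie^{-\varepsilon_i}$.

Now take any scheme with budget $\nu=\mu\sqrt n/25$, and any attack, with U-ReRo $U$. Lemma 4 gives $p_i\ge\kappa_ie^{-\delta_i}$, where $\delta_i=\nu s_i\sqrt{k_i}+\nu^2/2$. Using $k_0\ge\mu^2$,
$$\sum_i\frac{\delta_i}{\varepsilon_i}\le\frac{11\nu\sqrt n}\mu+\frac{2\nu^2}{\mu^2}\le0.45\,n.$$
By convexity, $e^{-\delta}-e^{-\varepsilon}\ge e^{-\varepsilon}(\varepsilon-\delta)$. With (4.2) and (6.7), this gives
$$U_{\rm GDP}(\mu)-U\ge\frac1{\bar c}\sum_ic_i\kappa_ie^{-\varepsilon_i}(\varepsilon_i-\delta_i)\ge\frac\mu{\bar c}\Big(n-2\sum_i\frac{\delta_i}{\varepsilon_i}\Big)\ge\frac{\mu n}{10\bar c}.$$
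The margin does not depend on the scheme. Hence $K(m,\mu)\ge\sqrt n/25$ whenever $5\cdot2^nk_0\le\log m$.

Since $k_0\le54(1+\mu^2)$, the largest such $n$ is at least $c\Lambda$ once $\Lambda$ exceeds an absolute constant. For smaller $\Lambda$, use $K\ge1$. ∎

## 7. Conclusion

We compared full-batch DP-SGD, under worst-case gradients, with the most revealing mechanism that has the same Gaussian trade-off guarantee. For a fixed budget, the guarantee can overstate U-ReRo by order $\sqrt{\log m}$ and the required noise by order $\sqrt{\log\log m}$. No bound based on the trade-off guarantee alone is therefore tight up to a constant for DP-SGD on all tasks.

The matching upper bounds limit further improvement. An analysis that relies only on clipping and Gaussian noise cannot gain more than these factors over the best trade-off bound, for any prior, error function or auxiliary knowledge. Larger gains need other information, such as the form of the loss. Determining the two factors for subsampled training remains open here.
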